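# Associative Memory Learned from Adversarially Corrupted Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

An associative memory based on sparse recovery learns the linear constraints of a dataset and uses them to remove errors from a query. Existing guarantees for such memories assume that the learning phase sees error-free messages. We remove this assumption. In the sub-gaussian dataset model, and at any fixed rate $R<1$, a network of fewer than $2n$ neurons stores $2^{\lfloor Rn\rfloor}$ messages of length $n$ and recalls them from a linear number of adversarial errors. The network is learned in polynomial time from $n^2$ examples, *every one of which may contain a linear number of adversarial errors*, provided that no coordinate is corrupted in more than a small constant fraction of the examples. At this rate, the known guarantees for robust principal component analysis allow only a constant number of adversarial errors per example. A reduction from the planted sparse vector problem suggests that efficient learning needs nearly quadratically many examples.

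## 1 Introduction

A neural associative memory has two tasks. In the *learning phase* it builds a network from examples of the messages to be stored. In the *recall phase* it restores a message from a corrupted copy. Recall should be *neurally feasible*: each neuron computes only with its own state and the values sent by its neighbors.

Hopfield networks [12] store at most linearly many generic messages. Exponential capacity is possible for structured datasets, such as those lying in a subspace [14]. Mazumdar and Rawat [18] connected this model to sparse recovery. Their main theorem stores about $\exp(n^{3/4})$ vectors from the span of a sub-gaussian matrix and corrects $\Theta(n^{1/4})$ adversarial errors. Their later work [19] treats subspaces with sparse random constraints, and obtains exponential capacity with $n/\mathrm{polylog}\,n$ errors.

When the subspace is known exactly, linear dimension and linear error correction can be achieved together. This follows from Candès and Tao [5] for Gaussian matrices, and from results on almost Euclidean sections for sub-gaussian ones [21]. At small rates the exact error threshold of $\ell_1$ decoding is known in the Gaussian case [8, 15].

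These results place errors only in the query. If the training examples pass through the same channel as the queries, the memory may never see a valid message. Computing the null space of the examples then fails, since one error per example can make them span $\mathbb R^n$. Methods that discard outlying examples [11] have no clean examples to keep.

The closest results for this setting concern robust principal component analysis (PCA), which separates a matrix of rank $r$ from sparse errors. For adversarial error locations, the best guarantees we know allow a fraction $O(1/r)$ of each row and column to be corrupted [6, 13, 20]. This is $O(n/r)$ errors per example, and hence $O(1)$ errors when $r$ is proportional to $n$. A constant fraction is allowed in [4], but the locations must be random and the rank must be $O(n/\log^2 n)$.

We obtain a constant fraction of adversarial errors at linear rank.

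### 1.1 Our techniques and results

Given an $n\times r$ matrix $A$, let $\mathcal M=\mathrm{span}(A)$. The dataset is
$$\mathcal M_0=\{A\theta:\theta\in\{\pm1\}^r\}.$$
We draw $N$ examples independently and uniformly from $\mathcal M_0$. An adversary who knows $A$ and all the examples then applies a *$(k,\ell)$-corruption*. It changes at most $k$ coordinates of each example, and changes each coordinate in at most $\ell$ examples. The new values are arbitrary. The learner receives only the corrupted examples, and is told neither $A$ nor the error locations.

**Theorem 1** (Sub-gaussian dataset, corrupted examples)**.** *Fix $R<1$ and a sub-gaussian distribution with mean zero and variance one. There are constants $\rho,c,C>0$ with the following property. Let $A$ have i.i.d. entries from this distribution, with $r\le Rn$, and let $N\ge r^2$. With probability at least $1-Ce^{-cn}-Ce^{-c\sqrt N}$, we have $|\mathcal M_0|=2^r$, and the following hold for every $(\rho n,\rho N)$-corruption and every $\varepsilon\in(0,1/2)$.*

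1. *The learning phase constructs a bipartite network with $2n-r$ neurons in time $\mathrm{poly}(n,N,\log(1/\varepsilon))$.*
2. *Given any $x\in\mathcal M_0$ corrupted in any $\rho n$ coordinates, a neurally feasible algorithm on this network outputs $\hat x$ with $\|\hat x-x\|_2\le\varepsilon$ in $O(\log(n/\varepsilon))$ rounds.*

*If $A$ has integer entries, rounding at each neuron gives $x$ exactly.*

**Theorem 2** (Dataset from an orthonormal basis, corrupted examples)**.** *Fix $R<1$. Let $\Phi$ be an $n\times n$ orthogonal matrix, let $\Gamma$ index $r\le Rn$ of its rows, and put $A=\sqrt n\,\Phi_\Gamma^T$. Suppose that $\sqrt{n/(n-r)}\,\Phi_{\Gamma^c}$ has the $(s,1/2)$-restricted isometry property. For $N\ge r^2$, with probability at least $1-Ce^{-c\sqrt N}$, the conclusions of Theorem 1 hold for $(\rho s,\rho N)$-corruptions and queries with $\rho s$ errors. The constants depend only on $R$.*

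For random rows of a basis with entries $O(n^{-1/2})$, the hypothesis of Theorem 2 holds with high probability for $s=n/\mathrm{polylog}\,n$ [22]. Thus both dataset models of [18] can be learned from corrupted examples.

The table shows orders of magnitude in the sub-gaussian model. All errors are adversarial.

| Result | Dimension | Errors per query | Errors per training example |
|---|---|---|---|
| Theorem 1 of [18] | $n^{3/4}$ | $n^{1/4}$ | $0$ |
| Decoding a known subspace [5, 8, 21] | $n$ | $n$ | $0$ |
| Robust PCA [13, 20], then decoding | $r$ | $n$ | $n/r$ |
| Theorem 1 here | $n$ | $n$ | $n$ |

The last column is the new contribution. All three orders in the last row are optimal, although our constant $\rho$ is small. Some limit on the errors in a single coordinate is necessary (Sec. 6).

The proof rests on one observation. Let $X$ be the matrix of clean examples and let $Z$ be an estimate of it. Suppose that the *column space of $X$* and the *row space of $Z$* contain no nearly sparse vectors. Then $Z-X$ cannot concentrate on the corrupted entries, so comparison with the data improves $Z$. The first condition holds for our datasets and never has to be verified. The second can be enforced by a semidefinite program.

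Several ingredients come from earlier work. Alternating error removal with singular value truncation follows [20], and our rule for marking suspicious entries is that of Yi, Park, Chen and Caramanis [27]. Spread subspaces appear in [9], and a similar condition is used for matrix completion in [16]. Our semidefinite constraint adapts the fourth-moment certificates of [2, 7]. Recall uses soft thresholding with a decreasing threshold, a standard device [10].

Sec. 2 collects preliminaries and Sec. 3 establishes the properties of the datasets. Sec. 4 contains the learning algorithm and its analysis. Sec. 5 treats recall and completes the proofs of Theorems 1 and 2. Sec. 6 examines the limits of the learning phase.

## 2 Definitions and mathematical preliminaries

**Notation:** For a vector $h$, we write $h_I$ for $h$ with the coordinates outside $I$ set to zero. For a matrix, a subscript $I\subseteq[n]$ selects rows, and a subscript $\Omega\subseteq[n]\times[N]$ sets the entries outside $\Omega$ to zero. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The pseudoinverse of $X$ is $X^+$, and $\Pi$ is the orthogonal projector onto $\mathcal M$. The sub-gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$.

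A matrix $G$ has the $(s,\delta)$-restricted isometry property if $\big|\|Gw\|_2^2-\|w\|_2^2\big|\le\delta\|w\|_2^2$ whenever $w$ has at most $s$ nonzero entries. As in [18], we compute with real numbers. We count a singular value decomposition as a polynomial-time operation.

**Definition 1** (Spread subspace)**.** A subspace is *$(s,\lambda)$-spread* if $\|h_I\|_2\le\lambda\|h\|_2$ for every vector $h$ in it and every set $I$ of at most $s$ coordinates.

**Definition 2** (Thin pattern)**.** A set $\Omega\subseteq[n]\times[N]$ is *$(k,\ell)$-thin* if it has at most $k$ entries in each column and at most $\ell$ entries in each row.

**Definition 3** (Certified matrices)**.** For $\Lambda\ge1$, let $\mathcal C_\Lambda$ be the set of matrices $Z=[z_1,\dots,z_N]\in\mathbb R^{n\times N}$ for which there are symmetric matrices $T_1,\dots,T_N$ satisfying
$$
z_jz_j^T\preceq I_n+T_j\quad\text{for all }j,\qquad
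\Big\|\sum_jc_jT_j\Big\|_F\le\Lambda\sqrt N\,\|c\|_2\quad\text{for all }c\in\mathbb R^N. \tag{1}
$$

The first condition is a linear matrix inequality, by Schur complements. The second bounds the operator norm of the matrix with columns $\mathrm{vec}(T_j)$. Hence $\mathcal C_\Lambda$ is a compact convex set with a semidefinite description of polynomial size.

The next fact says that removing very small singular values barely increases the distance to a matrix that has no small nonzero singular values. Its proof, in Appendix A, follows Wedin's perturbation argument [26].

**Proposition 1.** *Let $0<\beta\le1/8$, and suppose that all nonzero singular values of $X$ are at least $a>0$. Obtain $Z$ from a matrix $V$ by setting to zero all singular values that are at most $\beta a$. Then*
$$\|Z-X\|_F\le(1+2\beta)\|V-X\|_F.$$

We use the following published estimates.

**Proposition 2.** *Let $G$ be an $m\times p$ matrix, $m\ge p$, whose entries are i.i.d. with mean zero, variance one and sub-gaussian norm at most $K$. There are $c,C>0$, depending only on $K$, such that the following hold.*

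*(a) [25, Theorem 5.39] With probability at least $1-2e^{-ct^2}$, all singular values of $G$ lie within $C\sqrt p+t$ of $\sqrt m$.*

*(b) [23, Theorem 1.1] For every $u>0$,*
$$\Pr\{\sigma_{\min}(G)\le u(\sqrt m-\sqrt{p-1})\}\le(Cu)^{m-p+1}+e^{-cm}.$$

*(c) (Hanson–Wright inequality [24]) If $\theta^T$ is a row of $G$, then $\|\theta^TQ\theta-\mathrm{tr}\,Q\|_{\psi_1}\le C\|Q\|_F$ for every fixed matrix $Q$.*

**Proposition 3** ([1, Theorem 1])**.** *Let $\zeta_1,\dots,\zeta_m\in\mathbb R^p$ be independent random vectors, with $m\ge p$, and let $\psi,L\ge1$. Suppose that $\|\langle\zeta_j,u\rangle\|_{\psi_1}\le\psi$ for all $j$ and all unit vectors $u$, and that $\Pr\{\max_j\|\zeta_j\|_2>L\sqrt p\}\le e^{-\sqrt p}$. Then, with probability at least $1-2e^{-c\sqrt p}$,*
$$
\sup_{\|u\|_2=1}\Big|\frac1m\sum_j\big(\langle\zeta_j,u\rangle^2-\mathbb E\langle\zeta_j,u\rangle^2\big)\Big|\le C(\psi+L)^2\sqrt{p/m},
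$$
*where $c,C>0$ are absolute constants.*

## 3 Properties of the datasets

We show that $\mathcal M$ is spread in both models. We then show that the matrix of clean examples is well conditioned and certified.

### 3.1 The sub-gaussian model

**Proposition 4.** *Let $A$ be as in Theorem 1. There are constants $C_0\ge1$ and $c_0,\kappa,\Delta\in(0,1)$ such that, with probability at least $1-Ce^{-cn}$, the singular values of $\bar A=A/(C_0\sqrt n)$ lie in $[2\kappa,1]$ and $\mathcal M$ is $(c_0n,1-\Delta)$-spread.*

*Proof.* Prop. 2(a) with $t=\sqrt n$ gives $\|A\|\le C_0\sqrt n$ with probability at least $1-2e^{-cn}$.

Fix $I$ with $|I|\le(1-R)n/2$. The matrix $A_{I^c}$ has $m$ rows, where $m-r\ge(1-R)n/2$, and so $\sqrt m-\sqrt{r-1}\ge(1-R)\sqrt n/4$. Prop. 2(b) with $u=1/(eC)$ gives
$$\sigma_{\min}(A_{I^c})\ge c_1\sqrt n \tag{2}$$
except with probability $2e^{-c_2n}$. Here $c_1,c_2>0$ do not depend on $I$.

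Choose $c_0\le(1-R)/2$ with $c_0\log(e/c_0)\le c_2/2$. There are at most $(e/c_0)^{c_0n}$ sets of size at most $c_0n$. Thus (2) holds for all of them, including the empty set, except with probability $2e^{-c_2n/2}$.

Put $2\kappa=\min\{1,c_1/C_0\}$. For $h=Aw$ and $|I|\le c_0n$,
$$
\|h_I\|_2^2=\|h\|_2^2-\|A_{I^c}w\|_2^2\le(1-4\kappa^2)\|h\|_2^2.
$$
We may therefore take $\Delta=2\kappa^2$. $\square$

**Remark 1.** Prop. 2(a) also holds for independent isotropic sub-gaussian rows, and it implies (2) when $R$ is a sufficiently small constant. For such $R$, Theorem 1 therefore holds for all matrices with such rows. This is the class used in the proof in [18].

### 3.2 Rows of an orthonormal basis

**Proposition 5.** *Under the hypotheses of Theorem 2, $\mathcal M$ is $(s,1-\Delta)$-spread with $\Delta=(1-R)/4$.*

*Proof.* If $w$ has at most $s$ nonzero entries, then
$$
\|\Pi w\|_2^2=\|w\|_2^2-\|\Phi_{\Gamma^c}w\|_2^2\le\Big(1-\frac{1-R}2\Big)\|w\|_2^2\le(1-\Delta)^2\|w\|_2^2.
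$$
For $h\in\mathcal M$ and $|I|\le s$, it follows that $\|h_I\|_2^2=\langle h,\Pi h_I\rangle\le(1-\Delta)\|h\|_2\|h_I\|_2$. $\square$

In this model we put $\bar A=\Phi_\Gamma^T$, $C_0=1$ and $\kappa=1/2$.

### 3.3 The matrix of clean examples

**Proposition 6.** *Let $\bar A$ be an $n\times r$ matrix whose $r$ singular values lie in $[2\kappa,1]$. Let $\Theta=[\theta_1,\dots,\theta_N]$ be an $r\times N$ matrix of i.i.d. entries with mean zero, variance one and sub-gaussian norm at most $K$. If $N\ge Cr$, then with probability at least $1-Ce^{-c\sqrt N}$ the matrix $X=\bar A\Theta$ satisfies:*

*(a) $\mathrm{span}(X)=\mathrm{span}(\bar A)$, and all nonzero singular values of $X$ are at least $\kappa\sqrt N$;*

*(b) $X\in\mathcal C_\Lambda$ for $\Lambda=C\max\{1,r/\sqrt N\}$.*

*The constants depend only on $K$.*

*Proof.* By Prop. 2(a), $\sigma_{\min}(\Theta^T)\ge\sqrt N/2$ except with probability $2e^{-cN}$. This proves (a).

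For (b), let $N'=\max\{N,r^2\}$ and $r'=\lfloor\sqrt{N'}\rfloor\ge r$. We claim that, with the stated probability,
$$
\Big\|\sum_jc_j(\theta_j\theta_j^T-I)\Big\|_F\le C\sqrt{N'}\,\|c\|_2\qquad\text{for all vectors }c. \tag{3}
$$
Enlarge $\Theta$ to an $r'\times N'$ matrix by adding independent entries with the same distribution. It suffices to prove (3) for the enlarged matrix, because we can set the additional $c_j$ to zero and pass to a submatrix.

Let $\zeta_j=\mathrm{vec}(\theta_j\theta_j^T-I)\in\mathbb R^p$, where $p=r'^2\le N'$. By Prop. 2(c), the one-dimensional marginals of $\zeta_j$ have bounded $\psi_1$ norm, and hence bounded second moment.

Since $\mathbb E\exp(\|\theta_j\|_2^2/K^2)\le2^{r'}$, we have $\|\theta_j\|_2^2\le4K^2r'$ except with probability $e^{-3r'}$. Also $N'\le(r'+1)^2\le e^{2r'}$. A union bound gives
$$\Pr\Big\{\max_j\|\zeta_j\|_2>(4K^2+1)\sqrt p\Big\}\le e^{-\sqrt p}.$$
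Prop. 3 now shows that $[\zeta_1,\dots,\zeta_{N'}]$ has operator norm at most $C\sqrt{N'}$, except with probability $2e^{-cr'}$. This is (3).

Return to the original $\Theta$ and put $T_j=\bar A(\theta_j\theta_j^T-I)\bar A^T$. The columns of $X$ satisfy
$$x_jx_j^T=\bar A\bar A^T+T_j\preceq I_n+T_j.$$
The second condition in (1) follows from (3) and $\|\bar A\|\le1$. $\square$

## 4 Learning the constraints from corrupted examples

This section is deterministic. Given $s>0$, $\Lambda\ge1$ and $\Delta,\kappa\in(0,1]$, set
$$
\beta=\frac\Delta8,\qquad\gamma=\Big(\frac{\beta^4\kappa^2}{2\Lambda}\Big)^2. \tag{4}
$$

---

**Algorithm 1** Learn the constraints from corrupted examples

**Input:** $Y\in\mathbb R^{n\times N}$, the parameters above, a tolerance $\eta>0$ and a number of rounds $t_1$.

Set $Z_0=0$. For $t=0,\dots,t_1-1$:

1. **Compare.** Mark an entry of $Y-Z_t$ if its absolute value is among the $\lfloor s/2\rfloor$ largest in its column *and* among the $\lfloor\gamma N/2\rfloor$ largest in its row. Break ties arbitrarily. Let $U$ equal $Z_t$ on the marked entries and $Y$ elsewhere.
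2. **Project.** Find $V\in\mathcal C_\Lambda$ within Frobenius distance $\eta$ of the Euclidean projection of $U$ onto $\mathcal C_\Lambda$.
3. **Truncate.** Obtain $Z_{t+1}$ from $V$ by setting to zero all singular values that are at most $\beta\kappa\sqrt N$.

**Output:** A matrix $B$ whose rows form an orthonormal basis of $\mathrm{span}(Z_{t_1})^\perp$.

---

Step 2 takes polynomial time. The feasible set of (1), in the variables $(Z,T_1,\dots,T_N)$, contains the ball of radius $1/2$ about the origin and lies in a ball of polynomial radius. Eigenvalue computations give a separation oracle. The ellipsoid method therefore finds a feasible point minimizing $\|U-V\|_F^2$ up to an additive error $\eta^2$, with polynomial dependence on $\log(1/\eta)$. By strong convexity, this $V$ is within $\eta$ of the projection.

The main result of this section is a guarantee for robust PCA in which the rank plays no role.

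**Theorem 3.** *Let $X\in\mathcal C_\Lambda$ have an $(s,1-\Delta)$-spread column space $\mathcal M$, and suppose that its nonzero singular values are at least $\kappa\sqrt N$. Let $Y=X+E+W$, where $W$ is arbitrary and the support of $E$ is $(k,\ell)$-thin with*
$$k\le\beta^2s/8,\qquad\ell\le\beta^2\gamma N/8. \tag{5}$$
*Then, for every $t\ge0$,*
$$
\|Z_t-X\|_F\le\Big(1-\frac\Delta2\Big)^t\|X\|_F+\frac{6\|W\|_F+4\eta}{\Delta}. \tag{6}
$$

The matrix $W$ allows for dense noise, such as rounding of the input. We need three lemmas. The first shows that Steps 2 and 3 produce a spread row space.

**Lemma 1.** *If $V=[v_1,\dots,v_N]\in\mathcal C_\Lambda$, then for all $J\subseteq[N]$ and $u\in\mathbb R^n$,*
$$\|(V^Tu)_J\|_2^2\le2\Lambda\sqrt{N|J|}\,\|u\|_2^2. \tag{7}$$
*Consequently, the row space of every $Z_t$ is $(\gamma N,\beta)$-spread.*

*Proof.* For a unit vector $u$, condition (1) gives
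$$
\sum_{j\in J}\langle u,v_j\rangle^2\le|J|+u^T\Big(\sum_{j\in J}T_j\Big)u\le|J|+\Lambda\sqrt{N|J|}.
$$
This implies (7), since $|J|\le N$ and $\Lambda\ge1$.

The second assertion is trivial for $Z_0$. The row space of $Z_{t+1}$ is spanned by the right singular vectors of $V$ with singular values above $\beta\kappa\sqrt N$. Each $w$ in it can therefore be written as $V^Tu$ with $\|u\|_2\le\|w\|_2/(\beta\kappa\sqrt N)$. For $|J|\le\gamma N$, (7) and (4) give
$$
\|w_J\|_2^2\le\frac{2\Lambda\sqrt\gamma}{\beta^2\kappa^2}\|w\|_2^2=\beta^2\|w\|_2^2.\qquad\square
$$

The second lemma is the observation described in Sec. 1.1. It requires neither that $Z$ be close to $X$ nor that their ranks agree.

**Lemma 2.** *Suppose that the column space of $X$ is $(s,1-\Delta)$-spread and the row space of $Z$ is $(\gamma N,\beta)$-spread. Then, for every $(s,\gamma N)$-thin set $\Omega$,*
$$\|(Z-X)_\Omega\|_F\le(1-\Delta+\beta)\|Z-X\|_F.$$

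*Proof.* Write $H=Z-X=H_1+H_2$, where
$$H_1=\Pi H,\qquad H_2=(I_n-\Pi)H=(I_n-\Pi)Z.$$
Each column of $H_1$ lies in $\mathcal M$. Summing the squared spread inequality over the columns gives $\|(H_1)_\Omega\|_F\le(1-\Delta)\|H_1\|_F$.

Each row of $H_2$ lies in the row space of $Z$. Summing over the rows gives $\|(H_2)_\Omega\|_F\le\beta\|H_2\|_F$.

Both $\|H_1\|_F$ and $\|H_2\|_F$ are at most $\|H\|_F$, so the triangle inequality finishes the proof. $\square$

The third lemma shows that Step 1 reduces the error. Its counting argument follows [27].

**Lemma 3.** *Under the hypotheses of Theorem 3, the matrix $U$ computed from $Z_t$ satisfies*
$$\|U-X\|_F\le(1-\Delta+2\beta)\|Z_t-X\|_F+2\|W\|_F.$$

*Proof.* Let $\Omega$ be the support of $E$ and let $\Omega'$ be the marked set. Put
$$H=Z_t-X,\qquad F=Y-Z_t,\qquad G=W-H.$$
Outside $\Omega$ we have $F=G$.

Suppose that $(i,j)$ is not among the $\lfloor s/2\rfloor$ largest entries of column $j$ of $F$. Counting $(i,j)$ itself, more than $s/2$ entries of that column have absolute value at least $|F_{ij}|$. At least $s/2-k\ge s/4$ of them lie outside $\Omega$. Hence $F_{ij}^2\le(4/s)\|G_{\cdot j}\|_2^2$.

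The same argument applies to rows. Every unmarked entry therefore satisfies
$$
F_{ij}^2\le\frac4s\|G_{\cdot j}\|_2^2+\frac4{\gamma N}\|G_{i\cdot}\|_2^2.
$$
Summing over $\Omega\setminus\Omega'$ and using (5), we obtain
$$
\|F_{\Omega\setminus\Omega'}\|_F^2\le\Big(\frac{4k}s+\frac{4\ell}{\gamma N}\Big)\|G\|_F^2\le\beta^2\|G\|_F^2. \tag{8}
$$

By the definition of $U$,
$$U-X=H_{\Omega\cup\Omega'}+F_{\Omega\setminus\Omega'}+W_{(\Omega\cup\Omega')^c}.$$
The set $\Omega\cup\Omega'$ is $(s,\gamma N)$-thin. Lemmas 1 and 2 bound the norm of the first term by $(1-\Delta+\beta)\|H\|_F$. By (8), the second has norm at most $\beta\|H\|_F+\beta\|W\|_F$. The third has norm at most $\|W\|_F$. $\square$

*Proof of Theorem 3.* The set $\mathcal C_\Lambda$ is closed and convex and contains $X$. Projection onto it cannot increase the distance to $X$, so $\|V-X\|_F\le\|U-X\|_F+\eta$. Prop. 1 with $a=\kappa\sqrt N$ and Lemma 3 now give
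$$
\begin{aligned}
\|Z_{t+1}-X\|_F&\le(1+2\beta)\big[(1-\Delta+2\beta)\|Z_t-X\|_F+2\|W\|_F+\eta\big]\\
&\le(1-\Delta/2)\|Z_t-X\|_F+3\|W\|_F+2\eta.
\end{aligned}
$$
The last line uses $4\beta=\Delta/2$ and $\beta\le1/8$. Iterating from $Z_0=0$ proves (6). $\square$

**Corollary 1.** *In Theorem 3, let $W=0$, $r=\mathrm{rank}\,X\ge1$ and $\delta\in(0,1)$. Take $\eta=\Delta\delta\beta\kappa\sqrt N/8$. After*
$$t_1=O\Big(\frac1\Delta\log\frac{\Lambda r}{\delta\beta\kappa}\Big)$$
*rounds, the output $B$ has $n-r$ rows, and $\hat\Pi=I_n-B^TB$ satisfies $\|\hat\Pi-\Pi\|\le\delta$.*

*Proof.* Inequality (7) for $X$, with $J=[N]$, gives $\|X\|_F^2\le r\|X\|^2\le2\Lambda rN$. By (6), the stated number of rounds ensures that $Z=Z_{t_1}$ satisfies $\|Z-X\|_F\le\delta\beta\kappa\sqrt N$.

By Weyl's inequality, the $r$-th singular value of $Z$ is positive, and any later one is below $\beta\kappa\sqrt N$. Step 3 forces the latter to vanish. Thus $Z$ has rank $r$, and $\hat\Pi$ is the projector onto its column space. Since the two projectors have equal rank,
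$$
\|\hat\Pi-\Pi\|=\|(I_n-\hat\Pi)\Pi\|=\|(I_n-\hat\Pi)(X-Z)X^+\|\le\delta.\qquad\square
$$

**Remark 2.** Fewer examples can be traded for fewer errors. By Prop. 6 and (4), $\gamma$ is of order $\min\{1,N/r^2\}$. Theorem 1 therefore extends to every $N\ge Cr$, provided that each coordinate is corrupted in at most a fraction $\rho\min\{1,N/r^2\}$ of the examples.

## 5 Recall via a neurally feasible algorithm

The network has $n$ message neurons and $n-r$ constraint neurons, with edge weights given by $B$. These weights are only approximately correct, so we include an analysis of recall that allows for this.

Let $D$ bound the Euclidean norms of the stored messages, and put
$$D_t=(1-\Delta/2)^tD,\qquad\tau_t=D_t\sqrt{2/s}.$$
Let $\mathrm{clip}_\tau$ replace each coordinate by the nearest point of $[-\tau,\tau]$. On a query $y$, start from $x^0=0$ and iterate
$$x^{t+1}=\hat\Pi\big(x^t+\mathrm{clip}_{\tau_t}(y-x^t)\big). \tag{9}$$
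Equivalently, we estimate the error by soft thresholding $y-x^t$, subtract this estimate from $y$, and project. Appendix B gives the neural implementation.

**Proposition 7.** *Suppose that $\mathcal M$ is $(s,1-\Delta)$-spread and that $\|\hat\Pi-\Pi\|\le\delta\le\beta(1-\Delta/2)^{t_0}$. Let $y=x+e$, where $x\in\mathcal M$, $\|x\|_2\le D$, and $e$ has at most $k\le\beta^2s/8$ nonzero entries. Then $\|x^t-x\|_2\le D_t$ for all $t\le t_0$.*

*Proof.* The claim holds for $t=0$. Assume it for some $t<t_0$, and put
$$h=x-x^t,\qquad g=h-\mathrm{clip}_{\tau_t}(h+e).$$
The set $S=\mathrm{supp}(e)\cup\{i:|h_i|>\tau_t\}$ has size at most $k+s/2\le s$, and $g$ vanishes outside it. We have $|g_i|\le|h_i|$ if $e_i=0$, and $|g_i|\le|h_i|+\tau_t$ otherwise. Therefore
$$\|g\|_2\le\|h_S\|_2+\tau_t\sqrt k\le\|h_S\|_2+\beta D_t.$$

Since $\hat\Pi x^t=x^t$ and $\|x^t\|_2\le2D$,
$$\|(I_n-\Pi)h\|_2=\|(\hat\Pi-\Pi)x^t\|_2\le2\delta D.$$
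Applying the spread property to $\Pi h$ gives $\|h_S\|_2\le(1-\Delta)D_t+2\delta D$.

Finally, $x-x^{t+1}=(\Pi-\hat\Pi)x+\hat\Pi g$ and $\delta D\le\beta D_t$. Hence
$$\|x-x^{t+1}\|_2\le(1-\Delta+\beta)D_t+3\delta D\le(1-\Delta+4\beta)D_t=D_{t+1}.\qquad\square$$

*Proof of Theorems 1 and 2.* Apply Prop. 4 with $s=c_0n$ in the first model, and Prop. 5 in the second. In both cases $A$ is injective, so $|\mathcal M_0|=2^r$. Every message has norm at most $D=C_0\sqrt{nr}$.

Divide the examples by $C_0\sqrt n$. The clean examples then form $X=\bar A\Theta$, where $\Theta$ has independent uniform signs. We may assume that $N$ exceeds a large constant, since otherwise the probability bound is vacuous for large $C$. Then $N\ge r^2$ implies the hypothesis $N\ge Cr$ of Prop. 6, which applies with constant $\Lambda$. Thus $\beta$ and $\gamma$ are constants.

Take $\rho=(\beta^2/8)\min\{c_0,\gamma\}$ in Theorem 1 and $\rho=\beta^2\gamma/8$ in Theorem 2. Every allowed corruption then satisfies (5).

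Let $t_0=O(\log(n/\varepsilon))$ be the first index with $D_{t_0}\le\varepsilon$, and put $\delta=\beta(1-\Delta/2)^{t_0}$. By Corollary 1, Algorithm 1 produces the network in $O(\log(n/\varepsilon))$ rounds, each taking polynomial time. Prop. 7 gives the recall guarantee.

The random events used here involve only $A$ and $\Theta$. The conclusions therefore hold simultaneously for all allowed corruptions and queries. $\square$

## 6 Limits of the learning phase

**Errors in one coordinate.** Let $A'$ be $A$ with its first row negated. If $\mathcal M$ is spread and this row is nonzero, the two matrices span different subspaces. Show $A\theta_j$ for half of the examples and $A'\theta_j$ for the rest. The result is a $(1,\lceil N/2\rceil)$-corruption of a sample from either dataset. Hence the bound $\ell\le\rho N$ cannot be improved by more than a constant factor.

**The number of examples.** In the *planted sparse vector problem*, one is given $G=[G_0\ \,w]\,O$ and must recover $\pm w$. Here $G_0$ is a standard Gaussian matrix, $w$ is a sparse vector independent of $G_0$, and $O$ is an unknown orthogonal matrix. The following reduction uses examples $A\theta_j$ with Gaussian coefficients, to which Prop. 6 and Theorem 3 also apply.

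**Proposition 8.** *Let $G_0$ be $(n+N)\times r$, with $r<n$. Write $w=(u,v)$, and suppose that $u\in\mathbb R^n\setminus\{0\}$ has at most $\rho n$ nonzero entries and $v\in\mathbb R^N$ has at most $\rho N$. Recovering $\pm w$ reduces in polynomial time to learning the span of an $n\times r$ Gaussian matrix from a $(\rho n,\rho N)$-corruption of $N$ examples.*

*Proof.* Split $G$ into its first $n$ rows $G_1$ and its last $N$ rows $G_2$. Split $G_0$ in the same way into $A$ and $\Theta^T$, which are independent Gaussian matrices. Then
$$G_1G_2^T=A\Theta+uv^T,$$
and the support of $uv^T$ is $(\rho n,\rho N)$-thin. Give this matrix to the learner to obtain $\Pi$.

If $o^T$ is the last row of $O$, then $(I_n-\Pi)G_1=(I_n-\Pi)u\,o^T$. This matrix is almost surely nonzero, so its leading right singular vector is $\pm o$. Finally, $Go=w$. $\square$

An error $\delta$ in $\Pi$ changes this rank-one matrix by at most $\delta\|G_1\|$, so the reduction also applies to learners of high accuracy.

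For general vectors $w$ of small constant density, known polynomial-time algorithms require $r$ to be at most about $\sqrt{n+N}$ [3, 17]. Mao and Wein [17] give low-degree evidence for this barrier. Lattice methods overcome it for certain exactly discrete vectors [28], whereas Prop. 8 allows arbitrary nonzero values. At linear dimension, an efficient learner using $r^{2-\Omega(1)}$ examples would break this barrier. This is evidence that our exponent is optimal, and is not an unconditional lower bound.

## A Proof of Prop. 1

Put $H=V-X$ and $L=V-Z$. Let $P$ and $Q$ be the orthogonal projectors onto the column and row spaces of $L$. Then
$$PV=VQ=L,\qquad\|L\|\le\beta a,\qquad\|X^+\|\le1/a.$$
Write $p=\|PX\|_F$, $q=\|XQ\|_F$ and $\Pi=XX^+$.

We have $XQ=\Pi XQ=\Pi L-\Pi HQ$. Moreover,
$$
\|\Pi L\|_F=\|\Pi PL\|_F\le\beta a\|P\Pi\|_F=\beta a\|PXX^+\|_F\le\beta p.
$$
Thus $q\le\beta p+\|H\|_F$. The same argument for the transposes gives $p\le\beta q+\|H\|_F$. It follows that
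$$\max\{p,q\}\le\frac{\|H\|_F}{1-\beta}.$$

Using $X=XX^+X$ and the duality of the operator and nuclear norms,
$$
\langle L,X\rangle=\langle L,PXQ\rangle\le\beta a\,\|(PX)X^+(XQ)\|_*\le\beta pq.
$$
Since $\langle V,L\rangle=\|L\|_F^2$, we conclude that
$$
\|Z-X\|_F^2=\|H\|_F^2-\|L\|_F^2+2\langle L,X\rangle\le\Big(1+\frac{2\beta}{(1-\beta)^2}\Big)\|H\|_F^2.
$$
For $\beta\le1/8$, the factor in parentheses is at most $(1+2\beta)^2$. $\square$

## B Neural feasibility of the recall phase

Message neuron $j$ holds $y_j$, its current estimate $x_j^t$ and a copy of $\tau_t$. One round of (9) has three stages.

1. Message neuron $j$ computes $u_j=x_j^t+\mathrm{clip}_{\tau_t}(y_j-x_j^t)$ and sends it to its neighbors.
2. Constraint neuron $i$ computes $v_i=\sum_jB_{ij}u_j$ and sends it back.
3. Message neuron $j$ sets $x_j^{t+1}=u_j-\sum_iB_{ij}v_i$ and multiplies its threshold by $1-\Delta/2$.

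The result is $x^{t+1}=(I_n-B^TB)u=\hat\Pi u$. The initial threshold depends only on $D$ and $s$, so no stage needs a global computation or any knowledge of the error magnitudes.
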